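# Congestion Games with Positive Pairwise Externalities on $m$ Facilities: The Integrality Gap Is $2-\Theta(1/m)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider welfare maximization in congestion games where each player chooses one of $m$ facilities and has a non-negative value for meeting each other player on each facility. De Keijzer and Schäfer gave a 2-approximation by rounding a natural LP. We determine, up to a constant factor, how much of this loss can be recovered when $m$ is bounded.

We show that the integrality gap of the LP is $2-\Theta(1/m)$. The earlier gap instances reach at most $2-2/(\sqrt m+1)$. Our upper bound is a deterministic $(2-\frac{2}{m+1})$-approximation algorithm. Our lower bound rests on an extremal theorem: among all rules that select one element from each $k$-set, selecting the smallest is optimal, up to an exponentially small error, for making sets with exactly one common element agree. This holds already for a ground set of size $O(k)$. Assuming the Unique Games Conjecture, the same instances show that approximation within $2-O(1/m)$ is NP-hard for every sufficiently large fixed $m$.

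## 1 Introduction

In a congestion game, the utility that a player derives from a facility depends on the other users of that facility. When the facilities are platforms or technical standards, company is welcome, and it matters who the other users are. De Keijzer and Schäfer [6] model this by a value $v_{ije}\ge0$ that player $i$ receives when sharing facility $e$ with player $j$. They study the problem MAX-CG-POS-EXT of assigning every player to one facility so that the total utility is maximized.

They show that the problem is solvable in polynomial time for two facilities and NP-hard for three, and they give an LP-based 2-approximation algorithm. They also construct instances whose integrality gap appears to approach 2. The largest gap that they compute is $1.972013$, and it takes 5000 facilities.

These results leave the role of the number $m$ of facilities open. As we show below, the gap of those instances stays $\Omega(1/\sqrt m)$ below 2. One might therefore hope for an algorithm that saves this much on every instance. In this paper, we show that the saving available from the LP is only of order $1/m$.

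**Our Contributions.** We first give a deterministic algorithm whose welfare is within a factor $2-\frac2{m+1}$ of the LP value (Theorem 1). It is a short combination of known ideas.

Our main result is a matching example: for some absolute constant $C_1$ and every $m$, the integrality gap with $m$ facilities is at least $2-C_1/m$ (Theorem 2). As in [6], the players are the $k$-subsets of the facilities. However, we let two players interact only if they have *exactly one* facility in common, and we take $k$ linear in $m$.

The difficulty is to bound the integral optimum. We prove that no assignment brings together more than a fraction
$$\frac1{2k-1}+\Big(\frac{Ck}{m}\Big)^{2k-1}$$
of the interacting pairs on their common facility, where $C$ is an absolute constant (Theorem 3). The first term is attained by sending every player to its smallest facility.

The example also limits algorithms that do not use the LP. Under the Unique Games Conjecture, the best polynomial-time approximation factor for large fixed $m$ is $2-\Theta(1/m)$ (Theorem 4).

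Finally, for externalities on sets of $r$ players, we improve the factor $r+1$ of [6] to $(r+1)m/(m+r)$. This equals the integrality gap when $m=r+2$. Our lower bounds for general $m$ concern pairwise externalities only, and we have not optimized their constants, which are large.

**Related Work.** Abraham, Babaioff, Dughmi and Roughgarden [1] study the same optimization problem as a combinatorial auction, with facilities as bidders and players as goods. They obtain the factors $2$ and $r+1$ by the rounding scheme of Kleinberg and Tardos [7]. Etesami [4] extends this approach to non-linear externalities. Our algorithm balances this rounding against a trivial solution, an idea used by Langberg, Rabani and Swamy [8].

Theorem 3 is a statement about *correlated sampling*, where selecting the first element in a random order is known as MinHash. Bavarian et al. [3] prove that MinHash is optimal for independent and positively correlated random sets, and they leave negatively correlated sets open. They also present a scheme of Rivest that beats MinHash for $k$-sets meeting in one element when $m=2k-1$. Independent $k$-sets have small intersection only when $m=\Omega(k^2)$, so a linear number of facilities forces negative correlation. Our theorem treats intersection size one, with both parties using the same rule.

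Angel and Spinka [2] prove that selecting the smallest element is optimal for sets that cover almost the whole ground set. Like them, we argue that a most popular element may be given to every set containing it. In their regime almost all pairs of sets interact, and a direct count suffices. In ours an exponentially small fraction do, and this step requires a different argument.

## 2 Preliminaries

A game has players $[n]$, facilities $[m]$ with $m\geq2$, and values $v_{ije}\ge0$. Put $w_{\{i\},e}=v_{iie}$ and $w_{\{i,j\},e}=v_{ije}+v_{jie}$ for $i\ne j$. The *social welfare* of an assignment $s:[n]\to[m]$ is the sum of $w_{S,e}$ over all $(S,e)$ such that every player of $S$ is on $e$. Its maximum is denoted by OPT. The relaxation of [6] is
$$\mathrm{LP}=\max\Big\{\sum_{S,e}w_{S,e}\,x_{S,e}\ :\ x_{S,e}=\min_{i\in S}x_{i,e},\ \ \sum_e x_{i,e}=1,\ \ x\ge0\Big\}.$$
Let $\gamma_m$ be the supremum of $\mathrm{LP}/\mathrm{OPT}$ over games with $m$ facilities.

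We write $A+g$ and $A-g$ for adding and removing an element. Random sets are uniform subject to the stated conditions. We use two known results.

**Fact 1.** *Let $A,B$ be random disjoint subsets, of sizes $a$ and $b$, of a set of size $u>a+b$. Let $f$ take values in $[0,1]$, let $\mu=\mathbf E f(A)$, and put $\lambda^2=\frac{ab}{(u-a)(u-b)}$. Then*
$$\operatorname{Var}\big(\mathbf E[f(A)\mid B]\big)\le\lambda^2\mu .$$
*If $a=b$, then also $\mathbf E[f(A)f(B)]\le\mu^2+\lambda^2\mu$.*

This follows from the spectrum of the Johnson scheme (see [5]). The normalized disjointness matrix has squared singular values $\prod_{i<j}\frac{(a-i)(b-i)}{(u-a-i)(u-b-i)}$ for $0\le j\le\min\{a,b\}$. For $a=b$, its $j$-th eigenvalue has sign $(-1)^j$.

The *basic SDP* of a binary constraint satisfaction problem has a unit vector $z_0$, a vector $u_{i,a}$ for each variable $i$ and value $a$, and a distribution on local assignments for each constraint. For variables $i,j$ of a constraint, possibly equal, it requires
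$$\langle u_{i,a},u_{j,b}\rangle=\Pr[s_i=a,s_j=b],\qquad \langle u_{i,a},z_0\rangle=\Pr[s_i=a].$$
It maximizes the average probability that a constraint is satisfied.

**Fact 2 (Raghavendra [10]).** *Fix a finite domain and a family of binary predicates. Suppose that some instance has basic SDP value at least $c$, while at most a fraction $c'$ of its constraints can be satisfied. Under the Unique Games Conjecture, for every $\varepsilon>0$ it is NP-hard to distinguish weighted instances over these predicates of optimum at least $c-\varepsilon$ from those of optimum at most $c'+\varepsilon$.*

## 3 An Upper Bound for $m$ Facilities

**Theorem 1.** *A deterministic polynomial-time algorithm finds an assignment of welfare at least $\frac{m+1}{2m}\mathrm{LP}$. In particular, $\gamma_m\le2-\frac2{m+1}$.*

*Proof.* Let $x$ be an optimal fractional solution and put $y_S=\sum_f\max_{i\in S}x_{i,f}$. Then $y_S\le2-x_{S,e}$ for every $e$.

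A *step* $(f,\theta)$ assigns to $f$ all unassigned players $i$ with $x_{i,f}\ge\theta$. We maintain a potential to which $(S,e)$ contributes as follows:

- $w_{S,e}$, if all of $S$ went to $e$ in a single step;
- $w_{S,e}x_{S,e}/y_S$, if all of $S$ is unassigned;
- zero otherwise.

Choose $f\in[m]$ and $\theta\in(0,1]$ uniformly. An entirely unassigned set $S$ is touched with probability $y_S/m$, and it goes to $e$ as a whole with probability $x_{S,e}/m$. The expected change of the potential is thus zero. Hence some step assigns a player without decreasing the potential, and there are at most $nm$ distinct candidates. We repeat until all players are assigned.

Let $W=\sum_{S,e}w_{S,e}$. By convexity of $x/(2-x)$, the resulting welfare is at least
$$\sum_{S,e}w_{S,e}\frac{x_{S,e}}{2-x_{S,e}}\ge\frac{\mathrm{LP}}{2-\mathrm{LP}/W}.$$
Putting all players on the best single facility gives at least $W/m$. We output the better assignment. If $\gamma$ is the ratio of LP to its welfare, then $\gamma\le2-\mathrm{LP}/W\le2-\gamma/m$. ∎

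## 4 A Matching Lower Bound

We first explain why a new example is needed. In the instance $I(m,k)$ of [6], the players are the $k$-subsets of $[m]$. The value $v_{ABe}$ is 1 if $e\in A\cap B$, and 0 otherwise.

**Proposition 1.** *For every $k$, the integrality gap of $I(m,k)$ is at most $2-\frac{2}{\sqrt m+1}$.*

*Proof.* Let $b=\binom{m-1}{k-1}$. We have $\mathrm{LP}\le\sum_e\sum_{A,B\ni e}x_{A,e}\le b\binom mk=mb^2/k$. Send each player to its first facility in a random order. Then $A,B\ni e$ both go to $e$ with probability $1/|A\cup B|$. The average of $|A\cup B|$ over the $mb^2$ triples $(e,A,B)$ is $2k-1-\frac{(k-1)^2}{m-1}$. By Jensen's inequality, the gap is at most this average divided by $k$, which is
$$2-\frac{m/k+k-2}{m-1}\le2-\frac2{\sqrt m+1}.\qquad∎$$

Our instance $K(m,k)$ has the same players. Call $A$ and $B$ *adjacent* if $|A\cap B|=1$. We set $v_{ABe}=\frac12$ if $A\cap B=\{e\}$, and all other values to zero. We may assume that $s(A)\in A$ for all $A$. The welfare is then the number of adjacent pairs with $s(A)=s(B)$. We call these pairs *served*.

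**Theorem 2.** *There is an absolute constant $C_1$ such that $\gamma_m\ge2-C_1/m$ for all $m$.*

**Theorem 3.** *There is an absolute constant $C$ such that, for all $k\ge2$ and $m\ge2k-1$, every assignment for $K(m,k)$ serves at most a fraction $\frac1{2k-1}+(Ck/m)^{2k-1}$ of the adjacent pairs.*

*Proof (of Theorem 2).* We may assume that $m$ is large. Take $k=\lfloor m/(2C)\rfloor$. Setting $x_{A,e}=1/k$ for $e\in A$ earns $1/k$ per adjacent pair. By Theorem 3,
$$\gamma_m\ge\frac{1/k}{\frac1{2k-1}+2^{-(2k-1)}}=2-O(1/m).\qquad∎$$

To *promote* a facility $e$ means to move every player $A\ni e$ to $e$. Theorem 3 is a consequence of the following lemma.

**Lemma 1.** *There is an integer $C\geq2$ such that, for $k\ge2$ and $m>Ck$, every assignment for $K(m,k)$ has a facility whose promotion does not decrease the welfare.*

*Proof (of Theorem 3).* The claim is trivial for $m\le Ck$. Let $p_m$ be the number of adjacent pairs. It is proportional to $\binom m{2k-1}$, so $p_m-p_{m-1}=(2k-1)p_m/m$.

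For $m>Ck$, apply Lemma 1 to an optimal assignment. After the promotion of $e$, a served pair either meets in $e$ or avoids $e$. Thus $\mathrm{OPT}_m\le p_m/m+\mathrm{OPT}_{m-1}$, and
$$\mathrm{OPT}_m-\frac{p_m}{2k-1}\le \mathrm{OPT}_{m-1}-\frac{p_{m-1}}{2k-1}\le\dots\le p_{Ck}.$$
Finally, $p_{Ck}/p_m\le(Ck/m)^{2k-1}$. ∎

Some condition on $m/k$ is necessary, as Rivest's matching idea [3] shows. For $m=2k-1$ the adjacency graph is $k$-regular, so by Vizing's theorem it has a matching with at least a fraction $1/(k+1)$ of the edges. All matched pairs can be served, which beats $1/(2k-1)$ for $k\ge3$.

The remainder of this section proves Lemma 1.

### 4.1 The Effect of a Promotion

Fix an assignment $s$ and let $e$ be a facility with the most players. Put
$$V=[m]-e,\qquad \ell=k-1,\qquad \rho=\ell/|V|\le 1/C.$$
From now on, random sets are subsets of $V$. By choosing $C$ large, we can make $\rho$ smaller than any required constant.

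Let $D$ be the family of $\ell$-sets $P\subseteq V$ with $s(P+e)\ne e$, and let $d$ be its density among all $\ell$-subsets of $V$. For $P\in D$, call $c(P)=s(P+e)\in P$ its *destination*. For random disjoint $\ell$-sets $P,Q$, define
$$I=\Pr[P\in D,\ Q\in D],\qquad F=\Pr\big[P\in D,\ s(Q+c(P))\ne c(P)\big].$$

We count adjacent pairs in units of the number of ordered disjoint pairs $(P,Q)$. Promoting $e$ newly serves the pairs $\{P+e,Q+e\}$ with $P\in D$ or $Q\in D$, which amount to $d-I/2$. It loses the previously served pairs $\{P+e,Q+c(P)\}$ with $P\in D$, which amount to $d-F$. So we must show that
$$F\ge I/2.\tag{1}$$

For an $(\ell-1)$-set $R\subseteq V-g$, let $\chi_g(R)=1$ if $R+g\in D$ and $c(R+g)=g$, and let $\chi_g(R)=0$ otherwise. Let $t_g$ be the mean of $\chi_g$. This is the fraction of the players containing both $e$ and $g$ that go to $g$. With $T=\sum_g t_g$ we have $d=\rho T$.

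### 4.2 Strong Competitors

If other facilities often win against $e$, then the choice of $e$ forces them to lose often elsewhere.

**Lemma 2.** *For sufficiently small $\rho$, inequality (1) holds if $T\ge8$ or if $t_h\ge0.95$ for some $h$.*

*Proof.* Let $b_g$ be the fraction of the $k$-subsets of $V$ containing $g$ that are not assigned to $g$. By the choice of $e$, we have $(1-\rho)b_g+\rho(1-t_g)\ge d$. Also, each $k$-set is assigned only once. Therefore
$$b_g\ge\rho(T-1+t_g),\qquad \rho\sum_g(1-b_g)\le1.\tag{2}$$

Write $F=\rho\sum_gF_g$, where $F_g=\Pr[\chi_g(R)=1,\ s(Q+g)\ne g]$ for random disjoint $R,Q\subseteq V-g$. Fact 1 gives
$$F_g\ge t_gb_g-\lambda\sqrt{t_gb_g(1-b_g)},\qquad\lambda\le(1+O(\rho))\rho .$$
For $V'\subseteq V$, the Cauchy–Schwarz inequality and (2) then give
$$\rho\sum_{g\in V'}F_g\ge\max\{0,\ y-\lambda\sqrt y\},\qquad\text{where } y=\rho\sum_{g\in V'}t_gb_g.\tag{3}$$
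The bound is non-decreasing in $y$.

Suppose that $T\ge8$. For $V'=V$ we have $y\ge\rho^2(T-1)^2$. Since $\lambda\le2\rho$, this yields $F\ge\rho^2(T-1)(T-3)$. Fact 1 gives $I\le d^2+2\rho^2d\le\rho^2(T^2+2)$, and (1) follows.

Now suppose that $T<8$ and $t_h\ge0.95$, and put $\tau=T-t_h$. By (2), $t_hb_h\ge0.95\rho(\tau+0.9)$, and hence $F_h\ge(1-O(\sqrt\rho))t_hb_h$. For $V'=V-h$ we have $y\ge\rho^2\tau(\tau-0.05)$. Together with (3), this gives
$$F/\rho^2\ge0.95(\tau+0.9)+(\tau-0.05)\max\{0,\tau-1.05\}-O(\sqrt\rho).$$

Two disjoint sets cannot both have destination $h$, and the sets with other destinations have density $\rho\tau$. By Fact 1,
$$I\le2\rho\tau\frac{\rho}{1-\rho}+(\rho\tau)^2+2\rho^3\tau,\qquad\text{so}\qquad \frac{I}{2\rho^2}\le\tau+\frac{\tau^2}2+O(\rho).$$
The difference of the main terms is $0.855-0.05\tau-\tau^2/2$ for $\tau\le1.05$, and $0.9075-1.15\tau+\tau^2/2$ for $\tau\ge1.05$. It exceeds $0.24$ in both cases. ∎

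### 4.3 Weak Competitors

We now assume that
$$d\le8\rho\qquad\text{and}\qquad t_g\le0.95\ \text{ for all }g.\tag{4}$$
Here (1) can hold with equality and $D$ can be exponentially sparse, so we cannot afford additive errors. We will bound $F-I/2$ from below by a surplus term minus an exceptional term. We then show that the exceptional term is a small fraction of the surplus.

Fix $\eta=10^{-3}$. Let $J$ be a large integer, chosen at the end, and put
$$L=9J^2/\eta,\qquad\varphi=L\rho,\qquad\delta=L\rho^2.$$
We take $\rho$ sufficiently small in terms of $J$. The constants in $O(\cdot)$ are absolute and do not depend on $J$.

For $g\in U\subseteq V$, let $t_g(U)$ be the mean of $\chi_g(R)$ over the sets $R$ disjoint from $U$. We use Fact 1 in the following form.

> **(∗)** Let $U$ be a random set of a given size at most $(L+1)\ell$ that contains up to two prescribed elements. Let $f$ be a $[0,1]$-valued function with mean $\mu$ on the $\ell$-sets, or on the $(\ell-1)$-sets, that avoid these elements. Then the average of $f$ over the sets disjoint from $U$ has expectation $\mu$ and variance $O(\delta\mu)$.

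A *pool* is a set $Y\subseteq V$ of size $L\ell+1$. We order each pool by decreasing $t_g(Y)$, breaking ties in a fixed way.

Let $P,Z$ be random disjoint sets of sizes $\ell$ and $L\ell$. We call $(P,Z)$ a *flag* if $P\in D$. The pool of a flag is $Z+c(P)$. Let $Z^+$ consist of the elements that precede $c(P)$ in this pool, and define
$$U=P\cup Z,\qquad j=|Z^+|,\qquad\Lambda=\sum_{g\in Z}t_g(U),\qquad\Lambda^+=\sum_{g\in Z^+}t_g(U).$$
The *surplus* of the flag is
$$\sigma(P,Z)=\begin{cases}0&\text{if }j=0,\\1-\Lambda^+&\text{if }j=1,\\1&\text{if }j\ge2.\end{cases}$$
We set $j=\Lambda=\Lambda^+=\sigma=0$ when $P\notin D$, and we write $\bar\sigma=\mathbf E\sigma$.

An element $g\in Z$ is *full* if $t_g(U)>1-\eta$. A flag is *bad* if $\Lambda>2J$ or if $Z$ has at least two full elements.

**Lemma 3.** $\ L(F-I/2)\ge\frac\eta2\bar\sigma-2\,\mathbf E[\Lambda\mathbf 1_{\rm bad}]$.

*Proof.* We first express $I$ through flags. Choose a random $g\in Z$ and a random $(\ell-1)$-set $R$ disjoint from $U$. Then $R+g$ is a uniform $\ell$-set disjoint from $P$, and $g$ is uniform in it. Hence $\mathbf E\Lambda=L\ell\cdot I/\ell=LI$.

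Consider the tuples $(P,Z,g,R)$ with $P\in D$ and $\chi_g(R)=1$. Exchanging the roles of $P$ and $R+g$ while keeping the pool is an involution on them. It interchanges the cases $g\in Z^+$ and $g\notin Z^+$. Therefore
$$\mathbf E\Lambda^+=LI/2.\tag{5}$$

Next, generate the set $Q$ in the definition of $F$ as a random $\ell$-subset of $Z$. Group the triples $(P,Z,Q)$ with $P\in D$ by $Y=Z+c(P)$ and $X=Q+c(P)$. Within a group, the number of triples with $c(P)=f$ is proportional to $t_f(Y)$, for $f\in X$.

The quantity $F$ counts all of these triples except those with $f=s(X)$. The excluded class is largest when $s(X)$ is the first element of $X$ in the order of $Y$. Thus $F\ge\Pr[P\in D,\ Q\cap Z^+\ne\emptyset]$. The set $Q$ contains a given element of $Z$ with probability $1/L$, and two given elements with probability at most $1/L^2$. By inclusion–exclusion,
$$LF\ge\mathbf E\,\kappa(j),\qquad\text{where }\ \kappa(j)=\max_{0\le i\le j}\Big(i-\frac1L\binom i2\Big).\tag{6}$$

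By (5) and (6), it suffices to check that $\kappa(j)-\Lambda^+\ge\frac\eta2\sigma-2\Lambda\mathbf 1_{\rm bad}$ for every flag. For a bad flag this holds because $\Lambda\ge1$. For any other flag there are three cases.

- If $j\le1$, then $\kappa(j)-\Lambda^+=\sigma$.
- If $2\le j\le3J$, then $\kappa(j)\ge j-\eta/2$. Some element of $Z^+$ is not full, so $\Lambda^+\le j-\eta$.
- If $j>3J$, then $\kappa(j)\ge3J-\eta/2$ and $\Lambda^+\le2J$. ∎

To bound the contribution of bad flags, we set aside the members of $D$ that produce surplus often. Let
$$G=\{P\in D:\ \Pr\nolimits_Z[j\ge2]\ge(J\varphi)^2/10\}.$$
The density $\beta$ of $G$ satisfies
$$\varphi^2\beta\le10\,\bar\sigma/J^2.\tag{7}$$
Call $g$ a *completion* of an $(\ell-1)$-set $R$ if $\chi_g(R)=1$ and $R+g\notin G$.

**Lemma 4.** *Every $(\ell-1)$-set has fewer than $J$ completions.*

*Proof.* Suppose that $H$ is a set of $J$ completions of $R$. Let $Y$ be a random pool disjoint from $R$. It contains each element outside $R$ with some probability $\varphi'\in[\varphi,2\varphi]$. Since $J$ and $|Y|$ are large and $J\varphi'$ is small,
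$$\Pr[|Y\cap H|=3]\ge0.8\binom J3\varphi'^3\ge(J\varphi')^3/10 .$$
On this event, the last element $g$ of $Y\cap H$ gives a flag $(R+g,Y-g)$ with $j\ge2$. But $R+g\notin G$ for all $g\in H$. By a union bound, the event therefore has probability less than $J\varphi'(J\varphi)^2/10$, a contradiction. ∎

**Lemma 5.** *Under (4), we have $\mathbf E[\Lambda\mathbf 1_{\rm bad}]=O(1/J+\delta J^2L)\,\bar\sigma$.*

*Proof.* Define $t'_g$ and $t'_g(U)$ like $t_g$ and $t_g(U)$, but counting only sets $R+g\in G$. Then $\rho\sum_gt'_g=\beta$. We distinguish three kinds of bad flags.

*(a) Flags with $\Lambda>2J$.* Let $\Gamma=\sum_{g\in Z}t'_g(U)$. By Lemma 4, $\Lambda-\Gamma\le J$, so $\Gamma>\Lambda/2>J$. Consequently, summing over ordered pairs,
$$\sum_{g\ne h\in Z}t'_g(U)t'_h(U)\ge\Gamma(\Gamma-1)\ge J\Lambda/4.\tag{8}$$

We bound the expectation of the left-hand side over all flags. Choose random distinct $g,h\in Z$ and put $U_0=U-g-h$. Given $P$ and $U_0$, the pair $(g,h)$ is uniform outside $U_0$. A random $R$ avoiding $U_0+g$ also avoids $h$ with probability at least $1/2$. Hence $t'_g(U)\le2t'_g(U_0+g)$, and likewise for $h$.

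The average of $t'_g(U_0+g)$ over $g\notin U_0$ is $\beta(U_0)/\ell$, where $\beta(U_0)$ is the density of $G$ among the $\ell$-sets avoiding $U_0$. Drawing $g$ and $h$ without replacement costs at most another factor 2. Using (∗) and $\beta\le d\le8\rho$, we obtain
$$\begin{aligned}
\mathbf E\Big[\mathbf 1_{P\in D}\sum_{g\ne h\in Z}t'_g(U)t'_h(U)\Big]
&\le8L^2\,\mathbf E[\mathbf 1_{P\in D}\,\beta(U_0)^2]\\
&\le16L^2\big(d\beta^2+\operatorname{Var}\beta(U_0)\big)\\
&=O(L^2\delta\beta)=O(L\varphi^2\beta).
\end{aligned}$$
By (7) and $L=O(J^2)$, this is $O(\bar\sigma)$. By (8), these flags contribute $O(\bar\sigma/J)$.

All remaining bad flags have $\Lambda\le2J$, so it suffices to bound their probability.

*(b) Flags with a full element $g$ such that $t'_g(U)\ge\eta$.* Fix $g$ and condition on $g\in Z$, an event of probability $\varphi$. We drop the requirement $P\in D$, so that $U$ is a uniform set containing $g$. We apply Chebyshev's inequality with (∗).

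If $t'_g\le\eta/2$, then $\Pr[t'_g(U)\ge\eta]=O(\delta t'_g)$. Otherwise we use $t_g\le0.95$ to get $\Pr[g\text{ is full}]=O(\delta)=O(\delta t'_g)$. Summing over $g$ and using (7), these flags have probability
$$O(\varphi\delta\beta/\rho)=O(\varphi^2\beta)=O(\bar\sigma/J^2).$$

*(c) Flags with two full elements $g,h$ such that $t'_g(U),t'_h(U)<\eta$.* Fix $\{g,h\}$ and let $U$ be a random set of size $(L+1)\ell$ containing both. Let $\mathcal E$ be the event that $t_g(U),t_h(U)>1-\eta$ and $t'_g(U),t'_h(U)<\eta$, and let $\varepsilon_{gh}=\Pr[\mathcal E]$. Since $\Pr[g,h\in Z]\le\varphi^2$, the flags in question have probability at most $\varphi^2\sum_{\{g,h\}}\varepsilon_{gh}$.

The mean of $\chi_g$ over the sets avoiding $g$ and $h$ is at most $t_g/(1-\rho)\le0.96$, and likewise for $\chi_h$. So (∗) and Chebyshev's inequality give
$$\varepsilon_{gh}=O(\delta).\tag{9}$$

We now show that $\mathcal E$ creates surplus elsewhere. Independently of $U$, choose a random pool $Y\supseteq\{g,h\}$ and a random $(\ell-1)$-set $R'$ disjoint from $Y$. Then choose a random $(\ell-1)$-set $R$ disjoint from $U\cup Y\cup R'$. This experiment is invariant under the permutations of $V$ that fix $g$ and $h$. Therefore $(U,R)$ is a uniform disjoint pair and $(Y,R,R')$ is a uniform pairwise disjoint triple, subject to $U$ and $Y$ containing $g,h$.

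Let $f_1$ be the earlier and $f_2$ the later of $g,h$ in $Y$. Let $\psi$ be the indicator of the event
$$\text{$g$ and $h$ are both completions of $R$, and }\ \chi_{f_1}(R')=0 .$$
Put $q(U)=\mathbf E[\psi\mid U]$ and $\omega_{gh}=\mathbf E\psi$. We establish three properties.

First, $q(U)\ge0.02$ on $\mathcal E$. Indeed, on $\mathcal E$ both $g$ and $h$ complete $R$ with conditional probability at least $1-4\eta$. The pair $(Y,R')$ is independent of $U$, and by (∗),
$$\Pr[\chi_{f_1}(R')=1]=\mathbf E\max\{t_g(Y),t_h(Y)\}\le0.96+O(\sqrt\delta)\le0.97 .$$

Second, $\operatorname{Var}q=O(\delta\omega_{gh})$. To see this, fix $(Y,R')$ and let $V'=V\setminus(Y\cup R')$. Now $\psi$ is a function of $R\subseteq V'$, with some mean $\mu$. Given $|U\cap V'|$, the sets $R$ and $U\cap V'$ form a uniform disjoint pair in $V'$. By Fact 1, $\mathbf E[\psi\mid U,Y,R']$ has mean $\mu$ and variance $O(\delta\mu)$ for each value of $|U\cap V'|$, and hence also when that size is random. As $U$ is independent of $(Y,R')$, the function $q$ is the average of these functions of $U$. The claim follows by convexity of the variance.

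These two properties imply
$$\varepsilon_{gh}=O(\delta\omega_{gh}).\tag{10}$$
This is Chebyshev's inequality if $\omega_{gh}\le0.01$, and it follows from (9) otherwise.

Third, if $g$ and $h$ both complete $R$, then
$$\mathbf E[\psi\mid Y,R]=1-t_{f_1}(Y\cup R)\le\sigma(R+f_2,\ Y-f_2).$$
Indeed, $f_1$ lies in the set $Z^+$ of this flag. So equality holds if $j=1$, and the surplus is 1 if $j\ge2$.

To sum over all pairs, let $Y$ be an unconditioned random pool and $R$ a random $(\ell-1)$-set disjoint from it. We have $\Pr[g,h\in Y]\ge\varphi^2$. By Lemma 4, each $f\in Y$ belongs to at most $J$ pairs of completions of $R$. Hence
$$\varphi^2\sum_{\{g,h\}}\omega_{gh}\le J\,\mathbf E\sum_{f\in Y}\chi_f(R)\,\sigma(R+f,Y-f)=J\,\frac{L\ell+1}{\ell}\,\bar\sigma .$$
The equality holds because, for random $f\in Y$, the pair $(R+f,Y-f)$ is distributed as $(P,Z)$, with $f$ uniform in $P$. By (10), the flags of kind (c) have probability $O(\delta JL\bar\sigma)$.

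Multiplying the bounds for (b) and (c) by $2J$ and adding the bound for (a) proves the lemma. ∎

*Proof (of Lemma 1).* First choose $J$ large. Then choose $C$ so large that all the smallness requirements on $\rho$ hold and Lemma 5 gives $\mathbf E[\Lambda\mathbf 1_{\rm bad}]\le\eta\bar\sigma/4$ under (4). If (4) holds, then (1) follows from Lemma 3. Otherwise it follows from Lemma 2. ∎

## 5 Extensions of the Bounds

We extend the lower bound to arbitrary algorithms and the upper bound to a wider class of games.

**Beyond the Linear Program.** Semidefinite programming does little better than the LP on $K(m,k)$, which leads to a hardness result. A proof of the Unique Games Conjecture has recently been announced [9]. We keep the conjecture as an explicit hypothesis.

**Theorem 4.** *Assume the Unique Games Conjecture. There is an absolute constant $C_2$ such that, for every sufficiently large fixed $m$, it is NP-hard to approximate MAX-CG-POS-EXT with $m$ facilities within a factor $2-C_2/m$.*

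*Proof.* Games with $m$ facilities are exactly the weighted instances over the domain $[m]$ with the predicates "$s_i=s_j=e$", for $e\in[m]$. Consider $K(m,k)$ with $k=\lfloor m/(2C)\rfloor$. Take orthonormal vectors $z_0,z_1,\dots,z_m$. Put $u_{A,a}=0$ for $a\notin A$, and
$$u_{A,a}=\frac{z_0}k+\frac1{\sqrt k}\Big(z_a-\frac1k\sum_{f\in A}z_f\Big)\qquad\text{for }a\in A.$$
For $a,b\in A$, we have $\langle u_{A,a},z_0\rangle=1/k$ and $\langle u_{A,a},u_{A,b}\rangle=\mathbf 1_{a=b}/k$. If $A\cap B=\{e\}$, $a\in A$ and $b\in B$, then
$$\langle u_{A,a},u_{B,b}\rangle=\frac1{k^2}+\frac1k\Big(\mathbf 1_{a=e}-\frac1k\Big)\Big(\mathbf 1_{b=e}-\frac1k\Big).$$
These numbers are non-negative, and all their row and column sums are $1/k$. They therefore form a consistent local distribution. It gives $(e,e)$ probability at least $(k-1)/k^2$.

By Theorem 3 and Fact 2, it is NP-hard to achieve any factor below
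$$\frac{(k-1)/k^2}{\frac1{2k-1}+2^{-(2k-1)}}=2-O(1/m).\qquad∎$$

**Externalities on Larger Groups.** In the $r$-generalized games of [6], the weights $w_{S,e}\ge0$ are given for all non-empty sets of at most $r+1$ players. The LP has the same form as before.

**Proposition 2.** *For fixed $r$, there is a deterministic polynomial-time algorithm for $r$-generalized games with positive externalities whose welfare is within a factor $\frac{(r+1)m}{m+r}$ of LP. For $m=r+2$, this factor equals the integrality gap. In particular, $\gamma_3=3/2$.*

*Proof.* In the proof of Theorem 1 we now have $y_S\le r+1-rx_{S,e}$. The function $x/(r+1-rx)$ is convex on $[0,1]$, so the same argument gives $\gamma\le r+1-r\gamma/m$.

For $m=r+2$, let the players be the edges of the complete graph on the facilities. Put $w_{S,e}=1$ if $S$ is the set of all $r+1$ edges at $e$, and $w_{S,e}=0$ otherwise. Any two such sets intersect, so $\mathrm{OPT}=1$. Splitting each player equally between its endpoints gives $\mathrm{LP}\ge m/2=\frac{(r+1)m}{m+r}$. ∎

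We leave open whether $m(2-\gamma_m)$ converges, and whether the integrality gap is $r+1-\Theta(1/m)$ for every fixed $r\ge2$.
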